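\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[cm]{fullpage}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}
\title{Log-linear Models for Multiple System Estimation with Item Nonresponse\\ and Their Computational Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

Population counts from linked registers are commonly estimated by fitting a loglinear model with the EM algorithm, which allows each register to record its own covariates and to leave some of them blank \cite{zwane,vdh2022}. For two registers with one covariate each, Lu \cite{lu} showed that, under positivity conditions, a fixed point of this algorithm can be assembled from three much simpler problems. That result requires the maximal model. Smaller models are often used instead: dropping interactions is a standard response to a sparse table \cite{vdh2012}, and the four-register analysis in \cite{vdh2022} settles on a restricted model. One therefore wants to know which models can be fitted quickly when there are many categories, and for which models the limit of the EM algorithm is sure to be the maximum likelihood estimate (MLE).

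Both questions are answered here for every hierarchical submodel of the maximal model, with any number of registers and covariates. The model is held fixed while the numbers of categories grow. Any covariate may be left blank, and, as in \cite{lu}, every fully reported combination of categories is assumed to have a positive count. Two conditions, which can be read off the list of interactions, divide the models into three classes:
\begin{itemize}
\item In the first class the fit splits into convex problems. The EM algorithm has exactly one fixed point and always converges to it.
\item In the second class the MLE need not be unique, but the log-likelihood can be maximized to within $\varepsilon$ in time polynomial in $1/\varepsilon$ and the number of records.
\item For every other model, approximate maximization is NP-hard, and some data sets have exponentially many local maxima that are not global.
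\end{itemize}
The third class contains very ordinary models. One is the post-stratified dual system model with a single auxiliary covariate, where it is NP-hard even to approximate the MLE of the number of people missed within a constant factor. The negative results concern worst-case data and use item nonresponse. They make no claim about typical data, or about data without blanks.

Loglinear models for partially classified tables were fitted by EM in \cite{fuchs}. The positive results below build on Rubin's factorization of likelihoods \cite{rubin}, on the concavity of the saturated multinomial likelihood (see \cite{hosten}), and on a pattern-by-pattern parametrization like that of Sadinle and Reiter \cite{sadinle}. One family of models in the first class needs a further argument, which shows that a geometric program \cite{duffin} is an exact relaxation of the fitting problem. Multiple maxima are well known in latent class models \cite{fienberg}, and a hardness result for coarsened Gaussian data is proved in \cite{fotakis}. These works treat particular models, and no earlier classification appears to exist.

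The model and the algorithm are described first, followed by a small example and the main result. The proof comes next, and the lemmas it uses are collected at the end.

\section{Loglinear Model of Contingency Table for Several Data Sources}

Let $R$ be a set of at least two registers and $V$ a set of covariates. Covariate $v$ has $n_v$ levels and is recorded by a nonempty set of registers $\rho(v)\subseteq R$. The \emph{stratum} $T\subseteq R$ consists of the people missed by exactly the registers in $T$, so every stratum except $R$ is observed. The covariates \emph{visible} in $T$ are
\[
V_T:=\{v\in V:\rho(v)\not\subseteq T\}.
\]
A cell of the complete table is a pair $\bv=(T,\bk)$, where $\bk$ lists a level of every covariate. A \emph{report} $\bu$ consists of an observed stratum $T$ and levels for a subset $O\subseteq V_T$. It is \emph{full} if $O=V_T$ and \emph{blank} if $O=\emptyset$. Following \cite{lu}, $CD(\bu)$ is the set of cells that agree with $\bu$. The data are nonnegative integer counts $x_\bu$, with total $N_T$ in stratum $T$ and grand total $N$.

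A \emph{term} $UC$ is the union of a set $U$ of registers and a set $C$ of covariates, either of which may be empty. It is \emph{estimable} if $U\neq R$ and $C\subseteq V_U$. A \emph{model} is a collection $\Delta$ of estimable terms that contains all main effects and is closed under taking subsets. It is written by listing its largest terms in brackets. The \emph{maximal} model contains every estimable term. The tables of means in $\Delta$ are those of the form
\begin{equation}\label{eq:model}
\log\mu_T(\bk)=\sum_{U\subseteq T}\eta_U(\bk),
\end{equation}
where $\eta_U$ is a sum of arbitrary functions of $\bk_C$, one for each $UC\in\Delta$, and $\eta_U=0$ if $U\notin\Delta$. This is the usual hierarchical model, with presence in a register as the reference level.

Write $\mu(\bu)$ for the sum of the means over $CD(\bu)$. For a full report in stratum $T$,
\begin{equation}\label{eq:tri}
\mu(\bu)=e^{\eta_T(\bk_{V_T})}\sum_{\bk_{V\setminus V_T}}\exp\Big(\sum_{U\subsetneq T}\eta_U(\bk)\Big).
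\end{equation}
By induction on $|T|$, the means of the full reports therefore determine $\eta$.

\section{EM Algorithm and the Likelihood}

Let $|\mu_T|$ be the total of the means in stratum $T$, and let $\pi_T=\mu_T/|\mu_T|$ be the law of the covariates there. For a report in $T$ put $\pi(\bu)=\mu(\bu)/|\mu_T|$. With Poisson counts and ignorable item nonresponse, the log-likelihood is
\begin{equation}\label{eq:lik}
\ell(\mu)=\sum_\bu x_\bu\log\mu(\bu)-\sum_{T\neq R}|\mu_T|
=\sum_\bu x_\bu\log\pi(\bu)+\sum_{T\neq R}\big(N_T\log|\mu_T|-|\mu_T|\big).
\end{equation}
The estimated number of people missed is the value of $|\mu_R|$ at a maximizer.

From a current table $\mu$, the EM algorithm distributes the counts by
\begin{equation}\label{eq:dist}
\hat y_\bv=\sum_{\bu:\,\bv\in CD(\bu)}\frac{x_\bu\,\mu_\bv}{\mu(\bu)}
\end{equation}
in the observed strata, and puts $\hat y_\bv=\mu_\bv$ in stratum $R$. The next table is the Poisson regression fit of $\Delta$ to $\hat y$. Fixed points are always understood to be tables of the form (\ref{eq:model}), so their entries are positive.

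\section{A Restricted Model with Two Answers}\label{sec:example}

Suppose registers $A$ and $B$ both record a post-stratum $s$, and only $A$ records a second covariate $a$. The model
\begin{equation}\label{eq:post}
[sa][As][Bs]
\end{equation}
says that inclusion in each register depends only on the post-stratum. Its estimate of the number missed is the familiar $\sum_s\mu_{\{A\}}(s)\mu_{\{B\}}(s)/\mu_\emptyset(s)$.

Let $s$ and $a$ be binary. Among people found in both registers, let each post-stratum have 99 records with $a=1$ and one with $a=2$. Among those missed by $B$, let each full report occur once, and let 196 further records have $a=2$ with $s$ blank. Among those missed by $A$, let the two post-strata have 1000 records and one record. Write $P_s$ for the probability of $a=2$ given $s$, and $w$ for the share of $s=1$ in stratum $\{B\}$. The part of $\ell$ involving these parameters is
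\[
\sum_{s=1}^2\big[100\log(1-P_s)+2\log P_s\big]+2\log w+2\log(1-w)+196\log\big(wP_1+(1-w)P_2\big).
\]
This is unchanged when the post-strata are exchanged. At symmetric points it is at most $-404\log2<-280$, while it exceeds $-212$ at $(P_1,P_2,w)=(2/3,\,0.02,\,0.99)$ and at the mirror image of that point. Hence the MLE is not unique. The two equally likely tables just described put the number missed at about 1980 and about 22.

The cause is that $B$ interacts with $s$ but not with the associated covariate $a$. Once the term $Bsa$ is added, the strata can be fitted separately and the difficulty disappears. The main result shows that an omission of this kind is harmful in every model, apart from one precisely described exception.

\section{Assumptions and Main Result}

Two variables \emph{interact} if they form a term of $\Delta$. Join the covariates that interact, and call the connected components \emph{blocks}. For a block $G$, let $R(G)$ be the set of registers that interact with some covariate of $G$. If $G=\{b,c\}$ has exactly two covariates and $b$ is recorded by a single register $A$, call the terms $Uc$ with $A\in U$ \emph{optional}. The same applies with $b$ and $c$ exchanged, and no other term is optional. The structural assumptions are:
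\begin{enumerate}[label=S\arabic*]
\item\label{S1} For each block $G$ with at least two covariates, $\Delta$ contains every estimable term $UC$ with $U\subseteq R(G)$ and $C\subseteq G$ that is not optional. This includes the terms with $C=\emptyset$.
\item\label{S2} For each block $G$ with one covariate, $\Delta$ contains every estimable term $U\subseteq R(G)$.
\end{enumerate}
The assumption on the data is the general form of the positivity assumptions in \cite{lu}:
\begin{enumerate}[label=P\arabic*]
\item\label{P1} Every full report has a positive count.
\end{enumerate}
Under \ref{P1} a stratum has at most $N$ cells, so $N$ measures the size of the input.

\begin{theorem}\label{thm:main}
Fix $R$, $V$, $\rho$ and a model $\Delta$, and let the numbers of levels and the counts vary.
\begin{enumerate}[label=(\alph*)]
\item Suppose \ref{S1} and \ref{S2} hold. For all data satisfying \ref{P1}, the EM algorithm has exactly one fixed point, this point is the MLE, and the algorithm converges to it from every table in the model. The fit splits into one convex problem for each block and one for the stratum totals.
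\item Suppose \ref{S1} holds. For all data satisfying \ref{P1}, a table with $\ell\geq\max\ell-\varepsilon$ can be computed in time polynomial in $N$ and $1/\varepsilon$. If \ref{S2} fails, then some data satisfying \ref{P1} have more than one MLE.
\item Suppose \ref{S1} fails. For each fixed $\gamma>0$ it is NP-hard to find a table with $\ell\geq\max\ell-N^{1-\gamma}$, even if all counts are positive and written in unary. For every large $j$ there are positive counts, with $O(j)$ levels per covariate, for which $\ell$ has at least $2^j-1$ local maxima that are not global. Each of them is a fixed point of the EM algorithm.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof occupies Section \ref{sec:proof}.
\end{proof}

Thus, for data satisfying \ref{P1}, the fixed point is always unique exactly when \ref{S1} and \ref{S2} hold. Unless P${}={}$NP, polynomial time fitting is possible exactly when \ref{S1} holds. With two registers \ref{S2} is automatic. Table \ref{tab:examples} gives examples.

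\begin{table}[h]
\centering
\begin{tabular}{c|p{9.2cm}|l}
Registers & Model & Outcome\\
\hline
2 & every model & one fixed point\\
any number & the maximal model & one fixed point\\
3 & $[Bac][Ac][Ca][AB][AC][BC][b]$, which omits the optional terms $ABc$ and $BCa$ & one fixed point\\
3 & $[Ac][Bc][C][a][b]$ & polynomial time, \ref{S2} fails\\
3 or more & every non-maximal model in which the covariates form one block and each register interacts with some covariate & NP-hard
\end{tabular}
\caption{Examples in which each register $A,B,C,\dots$ records one covariate $a,b,c,\dots$ of its own.}
\label{tab:examples}
\end{table}

Part (c) concerns the whole fitted table. In the model of Section \ref{sec:example} the hardness reaches the number missed as well.

\begin{corollary}\label{cor:dark}
In model (\ref{eq:post}), with all counts positive and written in unary, it is NP-hard to compute a number within a given constant factor of $|\mu_R|$ for some MLE $\mu$.
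\end{corollary}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Parts 1 and 2 prove statements (a) and (b). Parts 3 to 6 prove (c), and the corollary is proved last. Constants and degrees of polynomials may depend on the model.

\noindent\textbf{Part 1: separation into convex problems.} Assume \ref{S1} and \ref{P1}. The covariates of a term lie in one block, so $\eta_U=\lambda_U+\sum_G\eta_U^G$. Here $\lambda_U$ is a constant, and $\eta^G_U$ is a function of $\bk_G$ that vanishes at a reference cell and is zero unless $U\subseteq R(G)$. Put $Z_T^G=\sum_{\bk_G}\exp\sum_{U\subseteq T}\eta^G_U$. Then $\pi_T$ is a product of laws $\pi^G_T$, and (\ref{eq:lik}) becomes
\begin{equation}\label{eq:sep}
\ell=\sum_G\ell_G(\eta^G)+\sum_{T\neq R}\big(N_T\log|\mu_T|-|\mu_T|\big),\qquad
\log|\mu_T|=\sum_{U\subseteq T}\lambda_U+\sum_G\log Z_T^G .
\end{equation}
Both $\pi^G_T$ and $Z^G_T$ depend on $T$ only through $T\cap R(G)$. M\"obius inversion therefore gives $\log Z^G_T=\sum_{U\subseteq T\cap R(G)}\zeta_U$. If every estimable $U\subseteq R(G)$ is in $\Delta$, then taking $\lambda_U+\zeta_U$ as a new parameter removes $G$ from the totals. This applies to all blocks with $|G|\geq2$, and to the remaining blocks if \ref{S2} holds. In that case the totals are fitted by an ordinary Poisson regression, whose log-likelihood is strictly concave.

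It remains to study each $\ell_G$. A report in $T$ may be counted as a report in $T\cap R(G)$, so only strata $T\subseteq R(G)$ need to be considered.

\emph{One covariate.} Here $\ell_G$ is a multinomial logit log-likelihood with positive counts. It is strictly concave in $\eta^G$.

\emph{Three or more covariates.} By \ref{S1}, $\eta^G_T$ is an arbitrary normalized function of the covariates of $G$ that are visible in $T$. By (\ref{eq:tri}), applied to $G$, these parameters can be exchanged one stratum at a time for the laws of the visible covariates. This is a smooth change of coordinates onto a product of open simplices. In the new coordinates $\ell_G$ is a sum over strata of functions $\sum x_\bu\log(\text{linear form})$, each strictly concave by \ref{P1}. Their stationarity equations are the fixed point equations of (\ref{eq:dist}) within each stratum, as in \cite{lu}.

\emph{Two covariates.} Let $G=\{b,c\}$. In the strata where both are visible, the same change of coordinates gives unrestricted positive probability tables $p^T$. Consider a stratum $T$ in which only $c$ is visible. If $|\rho(b)|\geq2$, then $Tc$ is not optional, so the law of $c$ is another free coordinate and contributes a separate strictly concave summand. If $\rho(b)=\{A\}$, then the law of $c$ is proportional to
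\[
p^{T\setminus A}_{\cdot c}\exp\Big(\sum_{U:\,A\in U\subseteq T}\eta^G_U(c)\Big),
\]
where a dot denotes summation. The strata in which only $b$ is visible are treated in the same way. Let $\xi$ collect the parameters that remain in these exponents, and let $r^T,s^T$ be the two margins of $p^T$. Apart from the separate summands, $\ell_G$ equals
\begin{equation}\label{eq:gp}
\sum_T\sum_{b,c}n^T_{bc}\log p^T_{bc}+F(r,s,\xi),\qquad n^T_{bc}\geq1 .
\end{equation}
The function $F$ is a nonnegative combination of expressions $\log\big(s^T_ce^{g_c}/\sum_{c'}s^T_{c'}e^{g_{c'}}\big)$ and their analogues for $r^T$, with $g$ linear in $\xi$ and possibly zero. So $F$ is concave in $(\log r,\log s,\xi)$, and it is unchanged when any $r^T$ or $s^T$ is rescaled. By \ref{P1} it is strictly concave in $\xi$.

Now treat $p,r,s$ as separate positive variables, and maximize (\ref{eq:gp}) subject to
\begin{equation}\label{eq:relax}
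p^T_{b\cdot}\leq r^T_b,\qquad p^T_{\cdot c}\leq s^T_c,\qquad \sum_br^T_b\leq1,\qquad\sum_cs^T_c\leq1 .
\end{equation}
This is a convex program in $(\log p,\log r,\log s,\xi)$. Any feasible point can be repaired as follows. For each $T$, rescale $r$ and $s$ to have sum one. If $D=1-\sum p_{bc}$ is positive, add $(r_b-p_{b\cdot})(s_c-p_{\cdot c})/D$ to $p_{bc}$. This adds total mass $D$ and produces a probability table with margins exactly $r$ and $s$. The objective does not decrease, and it increases strictly if some $D>0$. Hence the relaxation is exact.

Let $\omega_0$ be a stationary point of the unrelaxed problem, and suppose the objective is higher by $\beta>0$ at another point $\omega_1$. Move a fraction $t$ of the way from $\omega_0$ to $\omega_1$ in the convex program, and repair. The result is within $O(t)$ of $\omega_0$, because the rescaling and the added mass are $O(t)$. It gains at least $\beta t$ by concavity, whereas stationarity allows a gain of only $O(t^2)$. So every stationary point is a global maximum. If two maxima had different tables $p^T$ and $\tilde p^T$, their midpoint would have $\sum(p^T_{bc}\tilde p^T_{bc})^{1/2}<1$, and its repair would be strictly better. Two maxima thus have the same tables, and then the same $\xi$ by strict concavity.

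Under \ref{S1} and \ref{S2}, therefore, $\ell$ has at most one stationary point. Lemma \ref{lem:em} completes the proof of (a).

\noindent\textbf{Part 2: running time, and failure of \ref{S2}.} By Lemma \ref{lem:em}, the parameters of every maximizer lie in a known box of radius polynomial in $N$. The convex problems of Part 1 have polynomially many variables and explicit objectives and constraints, so the ellipsoid method \cite{gls} solves them to accuracy $\varepsilon$ in polynomial time. This handles the blocks with $|G|\geq2$.

What is left of (\ref{eq:sep}) depends on $\lambda$ and, for each level $k$ of each one-covariate block $\{v\}$, on a vector $\eta^v(k)$ of bounded dimension. Maximizing over $\lambda_\emptyset$ turns the sum over strata into $\sum_TN_T\log(|\mu_T|/\sum_{T'\neq R}|\mu_{T'}|)$ plus a constant. The objective is then a linear function of the vectors $\eta^v(k)$ plus an $O(N)$-Lipschitz function of boundedly many numbers $\lambda_U$ and $\log Z^v_T$.

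Restrict the parameters to a grid of mesh $\varepsilon'$ in the box. For each $v$, process its levels in order. Take as the state the vector of logarithms of the partial sums defining the $Z^v_T$, rounded to the grid after each step. For each state keep the choice with the largest linear part so far. There are polynomially many states and transitions. Since $t\mapsto\log(e^t+e^a)$ is 1-Lipschitz, the accumulated rounding error is at most $N\varepsilon'$. Finally, search over all combinations of end states and grid values of $\lambda$. The loss is $O(N^2\varepsilon')$, which proves the first assertion of (b).

Suppose \ref{S2} fails for the block $\{v\}$ and the term $U$, so that $|U|\geq2$. Define the cross ratio of the totals by
\begin{equation}\label{eq:kappa}
\kappa=\prod_{T\subseteq U}|\mu_T|^{(-1)^{|U\setminus T|}} .
\end{equation}
Give $v$ two levels and every other covariate one level. Put one record on each full report, and add $M(1+w^{|T\cap U|})$ blank records to each observed stratum $T$. The table $\mu_T=(M,Mw^{|T\cap U|})$ is in the model. Its $\log\kappa$ tends to $\pm\log2$ as $w\to\infty$, so an integer $w$ can be fixed with $\kappa\neq1$. As $M\to\infty$, this table comes within $O(1)$ of the upper bound $\sum_T(N_T\log N_T-N_T)$ for (\ref{eq:lik}). A table that is symmetric in the two levels has $\kappa=1$, because $\eta_U=0$. One of its ratios $|\mu_T|/N_T$ is then bounded away from one, so it falls short of the bound by an amount of order at least $M$. Thus for large $M$ no maximizer is symmetric. The data are symmetric, so there are at least two maximizers. This proves (b).

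\noindent\textbf{Part 3: the form of the reduction.} An instance of exact cover consists of triples $S_1,\dots,S_m\subseteq\{1,\dots,3h\}$. An exact cover is a set $J$ of indices whose triples partition the elements. Deciding whether one exists is NP-complete \cite{gj}. It may be assumed that $m$ is large and that every element lies in a triple, so $h\leq m$.

The aim is to construct integer data of polynomial size, a number $L$, and an explicit continuous map $z$ from tables to $\mathbb R^m$, such that:
\begin{enumerate}[label=E\arabic*]
\item\label{E1} For each exact cover $J$ there is a table, called a \emph{witness}, with polynomially bounded $\eta$, with $\ell\geq L-O(1/m)$, and with $\|z-\one_J\|_1=O(1/m)$.
\item\label{E2} For each table with $\ell\geq L-1/100$ there is an exact cover $J$ with $\|z-\one_J\|_1\leq16(L-\ell)+O(1/m)$.
\end{enumerate}
Let $H$ be a large fixed power of $m$, let $\delta=H^{-3}$, and let $M$ be a much larger integer, still polynomial in $m$. A quantity is \emph{small} if it is $O(m^CH^{-1/2})$ and \emph{negligible} if it is $O(H^CM^{-1/2})$, for a constant $C$. The sign $\approx$ means equality up to a negligible error. First $H$ is chosen so that the small quantities below are $O(1/m)$, and then $M$ so that the negligible ones are at most $H^{-10}$.

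Only the strata inside a set $U\neq R$ will receive counts. The other observed strata contribute $-|\mu_T|\leq0$ to $\ell$. In a witness this contribution is made $O(1/m)$ by giving the registers outside $U$ very negative main effects and no interactions. These strata can therefore be ignored. Covariates that are not needed are given one level. Every proper subset of $U$ will be a term of $\Delta$.

Lemma \ref{lem:pins} lets the data be specified through the following devices.
\begin{itemize}
\item To \emph{pin} a family of reports that partitions a stratum is to prescribe their probabilities. More generally, the reports may carry weights $1/2$ or $1$ that add up to one on every cell. If $U\notin\Delta$, the cross ratio (\ref{eq:kappa}) is a function of the laws $\pi_T$, and it can be pinned too.
\item To \emph{freeze} a family of strata that is closed under subsets is to make their $\eta_T$ constant.
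\item The \emph{score} is a function $\Psi=\sum\nu_\bu\log\pi(\bu)$ with nonnegative integer counts $\nu_\bu$.
\end{itemize}
By that lemma it suffices to check \ref{E1} and \ref{E2} with $\Psi$ in place of $\ell$. In \ref{E2} the pins may be assumed to hold up to negligible errors. In \ref{E1} they must hold up to $O(H^CM^{-2})$, so a witness may be described with zero entries, which are understood to be replaced by $M^{-2}$. For readability, laws are multiplied by known constants and additive constants in $\Psi$ are dropped.

\noindent\textbf{Part 4: six configurations that satisfy \ref{E1} and \ref{E2}.} Let $E=\{1,\dots,3h,*\}$. Put $t_e=1$ for each element $e$, $t_*=h/(2H)$, and $\tau=\sum_Et_e$. Put $\nu_{ie}=H$ for $e\in S_i$, $\nu_{i*}=1$, and $\nu_{ie}=0$ otherwise. For a positive matrix $y$ with columns $E$, define
\begin{equation}\label{eq:phi}
\Phi(y)=\sum_{i=1}^m\sum_{e\in E}\nu_{ie}\log\frac{y_{ie}}{y_{i\cdot}},\qquad z_i=\frac{y_{i\cdot}}3 .
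\end{equation}
Lemma \ref{lem:core} shows that maximizing $\Phi$ over $m$-row matrices with column totals $t$ has the properties \ref{E1} and \ref{E2}, with a threshold $L_0$. Configurations 1, 2, 5 and 6 reproduce this problem. In each configuration the tables $q,r$ and vectors $\alpha,\beta$ range independently over all positive values.

\emph{Configuration 1. Two strata have laws $q_{ie}$ and $p_{ie}\propto\alpha_iq_{ie}$, with row and column visible in both.} Pin the column totals of $q$ at $t$ and the row totals of $p$ at 1. The score $\sum\nu_{ie}\log p_{ie}$ is then $\approx\Phi(q)$.

\emph{Configuration 2. The same, but with $p_{ie}\propto\alpha_i\beta_eq_{ie}$.} Add a row 0 and a column 0. Pin every entry of row 0 of $q$ at 1 and the other row totals at 4. Also pin the column totals of $q$ at $1+t_e$ for $e\in E$, and at $1+4m-\tau$ for column 0. In $p$, pin $p_{00}$ at 0, the other entries of row 0 at 1, and the other row totals at 1. Use the score $\sum\nu_{ie}\log p_{ie}$.

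Let $y$ be $q$ without row 0 and column 0. Its column totals are $\approx t$. Row 0 shows that the $\beta_e$, $e\in E$, agree up to a negligible relative error. Hence $\log p_{ie}\leq\log(y_{ie}/y_{i\cdot})$ up to a negligible error, and likewise $\Psi\leq\Phi(y)$. This gives \ref{E2}. For a witness, take $y$ from Lemma \ref{lem:core}, put $q_{i0}=4-y_{i\cdot}$, $\beta_0=0$ and $\beta_e=1$ on $E$, and choose $\alpha$ to meet the pins of $p$. Then $\Psi\approx\Phi(y)$.

\emph{Configuration 3. Two strata have laws $q_{ie}$ and $r_{ie}$, with row and column visible. Either a third stratum has the column visible, with law proportional to $\sum_iq_{ie}r_{ie}$, or $\kappa$ can be pinned and is a known multiple of $\sum q_{ie}r_{ie}$.} Use rows $0,\dots,m$ and columns $0,1,\dots,3h,+,-$. The witness for $J$ has $q_{00}=r_{00}=1$. Its other nonzero entries, all with $i\geq1$, are
\[
q_{ie}=1\ \ (i\in J,\ e\in S_i),\qquad q_{i+}=3\ \ (i\notin J),
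\]
\[
r_{ie}=1\ \ (e\text{ an element outside }S_i),\qquad r_{i+}=1\ \ (i\in J),\qquad r_{i-}=1\ \ (i\notin J).
\]
Pin the following at their witness values, which do not depend on $J$: the row totals of both tables; the entries in column 0 of $q$ and its other column totals; the totals of columns $+$ and $-$ of $r$ and all its other entries; and the column law of the third stratum, or $\kappa$. The score and its threshold are zero, and $z_i=1-q_{i+}/3$.

Suppose the pins hold. The last one gives $q_{ie}r_{ie}\approx0$ outside column 0, so $q_{ie}\approx0$ for elements $e\notin S_i$. Row 0 of both tables is negligible outside column 0. Up to negligible errors the entries $r_{i+}$ are at most 1 and add up to $h$, so at least $h$ of them exceed $1/(2m)$. For those rows $q_{i+}\approx0$, and hence $\sum_{e\in S_i}q_{ie}\approx3$. Each element column of $q$ has total $\approx1$, so $q_{ie}\approx1$ on $S_i$, and these triples are disjoint. They form an exact cover $J$. The other rows have $q_{i+}\approx3$, so $z\approx\one_J$.

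\emph{Configuration 4. One stratum has law $q(i,a,a')$ with all three covariates visible. In two further strata $i$ is visible, with laws $\alpha_i$ and proportional to $\alpha_iq(i,\cdot,\cdot)$.} Let $i$ range over $0,\dots,m$, and $a,a'$ over $0,\dots,3h$. The witness has $q(0,0,0)=1$. For $e\in S_i$ it has $q(i,e,e)=1$ if $i\in J$, and $q(i,e,0)=q(i,0,e)=1$ if $i\notin J$. Its other entries are zero.

Give weight $1/2$ to the reports $(i,e,\cdot)$ and $(i,\cdot,e)$ for $e\in S_i$, and to $(\cdot,e,0)$ and $(\cdot,0,e)$ for every element $e$. The cells $(i,e,e')$, $(i,e,0)$ and $(i,0,e)$ with $e,e'\in S_i$ lie in two of these reports. Every other cell lies in at most one, and its own full report receives the remaining weight. Pin this family at the witness values, which again do not depend on $J$. Pin the law proportional to $\alpha_iq(i,\cdot,\cdot)$ at $(1,\delta,\dots,\delta)$, which also determines the witness's $\alpha$. Use the score $\sum_{i\geq1}\log\alpha_i$.

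For $e\in S_i$ put $w_{ie}=\sum_{e'\in S_i}q(i,e,e')$, and let $z_i=\frac13\sum_ew_{ie}$. The pins give $q(i,e,0)\approx1-w_{ie}$. The target of $(\cdot,e,0)$ is one less than the number of triples containing $e$, so $\sum_iw_{ie}\approx1$. The pins also give $\sum_eq(i,0,e)\approx3-3z_i$. Thus $q(i,\cdot,\cdot)\approx6-3z_i$ for $i\geq1$, and $q(0,\cdot,\cdot)\approx1$. It follows that $\alpha_i/\alpha_0\approx\delta/(6-3z_i)$ and $\alpha_0=1-O(m\delta)$. Up to a constant and a small error, $\Psi=-\sum\log(2-z_i)$. Witnesses attain $-(m-h)\log2$, and Lemma \ref{lem:round} gives \ref{E2} with this threshold.

\emph{Configuration 5. One stratum has law $y_{ie}$, an arbitrary table with row and column visible. Another has the row visible, with law $\alpha_i$. The cross ratio can be pinned and is a known multiple of $\sum\alpha_iy_{i\cdot}$.} Use rows $0,\dots,m$ and columns $E$. Pin the column totals at $t$, and pin $\sum\alpha_iy_{i\cdot}$ at $m\delta$. Use the score $\sum\nu_{ie}\log y_{ie}+(3H+1)\sum_{i\geq1}\log\alpha_i+h\log\alpha_0$. Up to a constant it equals
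\begin{equation}\label{eq:five}
\Phi(y)+(3H+1)\sum_{i\geq1}\log\frac{\alpha_iy_{i\cdot}}{\delta}+h\log\alpha_0 .
\end{equation}
By the inequality of arithmetic and geometric means, the middle term is bounded above by a negligible quantity. The last term is at most zero. Lemma \ref{lem:core} gives $\Phi\leq L_0+h/5$, so a score of at least $L_0-1/90$ forces $\log\alpha_0\geq-1$. Then $y_{0\cdot}\leq3m\delta$, so rows $1,\dots,m$ have column totals within $H^{-2}$ of $t$, and the same lemma gives \ref{E2}. For a witness, take rows $1,\dots,m$ from the lemma, let row 0 be zero, and put $\alpha_i=\delta/y_{i\cdot}\leq1/H$ for $i\geq1$. The middle term of (\ref{eq:five}) vanishes and the last is small.

\emph{Configuration 6. One stratum has law $q_{ie}$ with row and column visible. A second has the row visible, with law proportional to $\alpha_i$ or to $\alpha_iq_{i\cdot}$. A third has the column visible, with law proportional to $\beta_e$ or to $\beta_eq_{\cdot e}$. The cross ratio can be pinned and equals}
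\begin{equation}\label{eq:six}
\kappa=\frac{\sum\alpha_i\beta_eq_{ie}\ \sum q_{ie}}{\sum\alpha_iq_{ie}\ \sum\beta_eq_{ie}} .
\end{equation}
Use rows $0,\dots,m$ and columns $E\cup\{0\}$. Pin each entry in column 0 of $q$ at 1, and the other column totals at $\delta t_e$. Put $y_{ie}=q_{ie}/\delta$ for $e\in E$. Pin the column law of the third stratum so that, after rescaling, $\beta_0\approx0$ and $\beta_e\approx1$ on $E$. Rescale $\alpha$ so that $\sum\alpha_iq_{i\cdot}=1$. Then $\kappa$ is $\approx$ a known multiple of $\sum\alpha_iy_{i\cdot}$, and it is pinned so that this sum is $m\delta$. Since $q_{i\cdot}=1+O(m\delta)$, the row law of the second stratum is $\alpha_i(1+O(m\delta))$ in either version. The counts used for the score in Configuration 5 therefore give (\ref{eq:five}) up to a constant and a small error. The same argument and the same witnesses apply.

\noindent\textbf{Part 5: a model violating \ref{S1} contains a configuration.} Let $G$ be a block at which \ref{S1} fails. Among the terms $UC$ that \ref{S1} requires for $G$ and that are missing, choose one with $|U|$ least, and then with $|C|$ least. Consequently,
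\begin{equation}\label{eq:min}
\text{every estimable, non-optional term }TC'\text{ with }T\subsetneq U,\ C'\subseteq G\text{ is in }\Delta .
\end{equation}
Also $U\in\Delta$ unless $C=\emptyset$. In each case below, the covariates not mentioned have one level.

\emph{Case 1: $|C|\geq2$.} No subset of $UC$ is optional, since if $|G|=2$ both covariates are visible in $U$. So all proper subsets of $UC$ are in $\Delta$. A covariate that is visible in all the strata used can be given two levels and stated in every report. It then enters (\ref{eq:model}) and (\ref{eq:lik}) exactly as a register that records nothing.

If $|U|+|C|=2$, then two covariates of $G$ do not interact. A shortest path between them begins with covariates $w,b,c$ such that $wb,bc\in\Delta$ and $wc\notin\Delta$. Treating $w$ as a register gives Configuration 1, with rows $b$ and columns $c$.

Otherwise write $UC=W\cup\{b,c\}$ with $b,c\in C$ and $W=UC\setminus\{b,c\}\neq\emptyset$. Treat all members of $W$ as registers, so that $W$ takes the role of $U$ in Part 3. Choose $w\in W$ and freeze all strata except $W\setminus w$ and $W$. The function $\eta_{W\setminus w}(b,c)$ is arbitrary, while $\eta_W$ is an arbitrary sum of a function of $b$ and a function of $c$. This is Configuration 2.

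\emph{Case 2: $C=\{c\}$.} Here $U\neq\emptyset$, and $c$ is visible in all strata inside $U$. If $Ub\in\Delta$ for some $b\in G$, choose $A\in U$ and freeze all strata except $U\setminus A$ and $U$. By (\ref{eq:min}), $\eta_{U\setminus A}(b,c)$ is arbitrary, while $\eta_U$ depends only on $b$. This is Configuration 1.

Otherwise $\eta_U$ is constant, and $|U|\geq2$ because $U\subseteq R(G)$. There are three possibilities. In each of them (\ref{eq:min}) supplies the terms that are used.
\begin{itemize}
\item For some $b\in G\setminus c$, the set $\rho(b)$ is not a single register of $U$. Then there are distinct $A,B\in U$ with $b$ visible in both $U\setminus A$ and $U\setminus B$. Freeze the other proper subsets of $U$. These two strata have arbitrary laws $q(b,c)$ and $r(b,c)$, and $\pi_U\propto qr$. This is Configuration 3, with columns $c$.
\item There are $a,b\in G\setminus c$ with $\rho(a)=\{A\}$ and $\rho(b)=\{B\}$ for distinct $A,B\in U$. Freeze the strata that do not contain $U_0=U\setminus\{A,B\}$. The visible laws $p(a,b,c)$ in $U_0$, $q(a,c)$ in $U\setminus A$ and $r(b,c)$ in $U\setminus B$ are arbitrary, and
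\[
\pi_U(a,b,c)\propto p(a,b,c)\,\frac{q(a,c)}{p(a,\cdot,c)}\,\frac{r(b,c)}{p(\cdot,b,c)} .
\]
Give $a$ and $b$ the same levels, and pin $p$ at the indicator of $a=b$. The sum of the right side over $a$ and $b$ is then $\approx\sum_iq(i,c)r(i,c)$, with error $O(H^CM^{-2})$ at a witness. This is Configuration 3 again.
\item One register $A\in U$ has $\rho(b)=\{A\}$ for all $b\in G\setminus c$. Since $Uc$ is not optional, $G\setminus c$ contains two covariates $a,a'$. Choose $B\in U\setminus A$, and freeze the proper subsets of $U$ other than $U\setminus A$ and $U\setminus B$. The first of these has an arbitrary law $q(c,a,a')$, the second has an arbitrary law $\alpha(c)$, and $\pi_U\propto\alpha q$. This is Configuration 4.
\end{itemize}

\emph{Case 3: $C=\emptyset$.} Now $U\notin\Delta$ and $|U|\geq2$. There are distinct $b,c\in G$ such that each register of $U$ interacts with one of them. For $|G|=2$ this is the definition of $R(G)$. For $|G|\geq3$, (\ref{eq:min}) shows that a pair fails only if $\rho(b)=\rho(c)=\{A\}$ for some $A\in U$. If every pair failed, all of $G$ would be recorded only by one such $A$, contradicting $A\in R(G)$.

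Let $\mathcal B$ be the family of $T\subseteq U$ with $Tb\in\Delta$ or $Tc\in\Delta$. It is closed under subsets, contains all singletons, and does not contain $U$. By (\ref{eq:min}) it contains every $T\subsetneq U$ in which both covariates are visible. For $T\in\mathcal B$, $\eta_T$ is an arbitrary function of those of $b,c$ that are visible. For other $T$ it is constant.

Below, $\langle\cdot\rangle$ is the average over $(b,c)$. To compute $\kappa$, expand $\log|\mu_T|$ in the indicators of the events $T\supseteq W$. The alternating sum in (\ref{eq:kappa}) then extracts the coefficient with $W=U$.

Suppose first that both covariates are visible in $U_1=U\setminus A$ for some $A\in U$. Let $U_2$ be a maximal member of $\mathcal B$ containing $A$, and freeze the other members of $\mathcal B$. The laws in $U_1$ and $U_2$ are proportional to $f_1=e^{\eta_{U_1}}$ and $f_2=e^{\eta_{U_2}}$. Since $U_1\cup U_2=U$, the expansion gives $\kappa=\langle f_1f_2\rangle/(\langle f_1\rangle\langle f_2\rangle)$. This is Configuration 3 if both covariates are visible in $U_2$, and Configuration 5 if only one is.

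If there is no such $A$, then $\rho(b)$ and $\rho(c)$ are disjoint subsets of $U$. Choose $A\in\rho(b)$, $B\in\rho(c)$ and maximal members $U_1,U_2$ of $\mathcal B$ as follows.
\begin{itemize}
\item If both sets have at least two registers, take any $A$ and $B$, with $U_1=U\setminus B$ and $U_2=U\setminus A$. These are in $\mathcal B$ because no term is optional.
\item Otherwise assume by symmetry that $\rho(b)=\{A\}$. Let $U_1$ be a maximal member containing $A$. The covariate visible there must be $c$, so one can choose $B\in\rho(c)\setminus U_1$. If $\rho(c)=\{B\}$, let $U_2$ be a maximal member containing $B$. If not, let $U_2=U\setminus A$, which is in $\mathcal B$ because $U_2b$ is not optional.
\end{itemize}
In all cases $U_1$ contains $A$ but not $B$, and only $c$ is visible in it. Likewise $U_2$ contains $B$ but not $A$, and only $b$ is visible in it. Both are visible in $U_0=U\setminus\{A,B\}$. By maximality, a member of $\mathcal B$ that strictly contains $U_0$ is $U_1$ or $U_2$. So the members other than $U_0,U_1,U_2$ are closed under subsets and can be frozen.

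Write $q,\alpha,\beta$ for $e^{\eta_{U_0}},e^{\eta_{U_1}},e^{\eta_{U_2}}$. The law in $U_0$ is proportional to $q$. The law in $U_1$ is proportional to $\alpha q$ if $U_1\supseteq U_0$ and to $\alpha$ otherwise, and similarly for $U_2$. Neither $U_0\cup U_1$ nor $U_0\cup U_2$ equals $U$. The coefficient arising from $U_1\cup U_2$ is zero, since $\langle\alpha\beta\rangle=\langle\alpha\rangle\langle\beta\rangle$. Only the union of all three sets contributes, and it gives $\kappa=\langle\alpha\beta q\rangle\langle q\rangle/(\langle\alpha q\rangle\langle\beta q\rangle)$. This is (\ref{eq:six}), so Configuration 6 occurs.

\noindent\textbf{Part 6: positive counts, hardness and local maxima.} Let $x$ be data satisfying \ref{E1} and \ref{E2}. Replace every count by $\Lambda x_\bu+1$. The new log-likelihood at $\Lambda\mu$ is a constant plus $\Lambda\tilde\ell(\mu)$, where
\[
\tilde\ell(\mu)=\ell(\mu)+\Lambda^{-1}\sum_\bu\log\mu(\bu).
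\]
Let $\Sigma=\sum_{T\neq R}|\mu_T|$. Then $\tilde\ell\leq\mathrm{poly}(m)\log^+\Sigma-\Sigma$, so $\Sigma$ is polynomially bounded wherever $\tilde\ell\geq L-1$, uniformly in $\Lambda\geq1$. For a sufficiently large polynomial $\Lambda$ it follows that $\tilde\ell\leq\ell+1/m$ on that set, and that $\tilde\ell\geq\ell-1/m$ at every witness. The new total $N'$ is at most $\Lambda\,\mathrm{poly}(m)$, so $\Lambda$ can also be chosen with $(N')^{1-\gamma}\leq\Lambda/m$.

If an exact cover exists, any table $\Lambda\mu$ within $(N')^{1-\gamma}$ of the new maximum has $\ell(\mu)\geq L-O(1/m)$. By \ref{E2}, rounding $z$ then produces an exact cover. This proves NP-hardness.

Next take $j$ disjoint copies of the triples $123,456,124,356$. This instance has $2^j$ exact covers and needs $O(j)$ levels. The set $\{\tilde\ell\geq L-1/200\}$ is compact by Lemma \ref{lem:em}. By \ref{E2} it splits into $2^j$ disjoint compact pieces, according to the cover $J$ with $\|z-\one_J\|_1\leq1/10$. Each piece contains a witness, so its maximum is attained in its interior and is a local maximum.

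Let $\hat\mu$ be a global maximizer. Add a small multiple of $\hat\mu(\bu)$ to the count of each full report. After a rescaling of $\mu$, this adds to the objective a small multiple of $\sum_{\bu\text{ full}}(\hat\mu(\bu)\log\mu(\bu)-\mu(\bu))$. By (\ref{eq:tri}), that function is maximized only at $\hat\mu$. Each piece still has an interior maximum, and in the $2^j-1$ pieces without $\hat\mu$ it is strictly below the global one. These strict inequalities survive rounding the counts to nearby rationals and scaling them to integers. Local maxima are fixed points by Lemma \ref{lem:em}. This proves (c). \qed

\begin{proof}[Proof of Corollary \ref{cor:dark}]
Start from an instance of exact cover with elements $e_1,\dots,e_n$. Add elements $f_1,\dots,f_n$ and $u_1,\dots,u_{2n}$, with $u_{2n+1}=u_1$. Add the triples $\{u_{2j-1},u_{2j},e_j\}$, the triples $\{u_{2j},u_{2j+1},f_j\}$, and $n/3$ triples that partition the $f_j$. The $u_j$ form a cycle, so an exact cover uses all triples of the first kind or all triples of the second kind. The first choice can always be completed. The second can be completed exactly when the original instance has a solution. Number the $m$ triples so that $S_1$ is of the second kind.

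In model (\ref{eq:post}), stratum $\{A\}$ has its own free parameters and is fitted separately. Give it $m^2$ records with $s=1$, one record at each other level, and one blank record. Use Configuration 1 with rows $s$, with $p=\pi_\emptyset$ and with $q=\pi_{\{B\}}$. In stratum $\{B\}$, move a fractional count $\theta=1/\lceil\sqrt m\,\rceil$ from the blank report to the report $s=1$. Up to a constant, the objective becomes $\ell+\theta\log z_1$. Make the counts of strata $\emptyset$ and $\{B\}$ positive integers as in Part 6. At any MLE this objective is then at least its value at any witness, less $O(1/m)$.

A witness always exists, and it has $z_1\geq H^{-2}/3$. Every table has $z_1\leq m+1$. So every MLE has $\ell\geq L-O(\theta\log m)$, and \ref{E2} gives $\|z-\one_J\|_1=o(1)$ for some exact cover $J$. If the original instance has no solution, then $z_1=o(1)$. If it has one, some witness has $z_1=1+O(1/m)$. Since \ref{E2} implies $\ell\leq L+O(1/m)$ everywhere, every MLE then has $\theta\log z_1\geq-O(1/m)$, so $z_1\geq1-o(1)$.

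At an MLE the three observed stratum totals equal their counts, and the row totals of $p$ are equal up to negligible errors. The formula after (\ref{eq:post}) therefore makes $|\mu_R|$ a known multiple of $z_1+O(1/m)$. An approximation within a constant factor distinguishes the two cases.
\end{proof}

\section{Supporting Results}

The first lemma is the usual convergence argument for the EM algorithm (compare \cite{wu}), together with the bounds needed above.

\begin{lemma}\label{lem:em}
Assume \ref{P1}. Each set $\{\eta:\ell\geq c\}$ is compact, and every maximizer has $\|\eta\|_\infty$ bounded by a polynomial in $N$. The fixed points of the EM algorithm are the stationary points of $\ell$. If there is only one, the algorithm converges to it from every table in the model.
\end{lemma}
\begin{proof}
With $\Sigma=\sum_{T\neq R}|\mu_T|$, one has $\ell\leq N\log\Sigma-\Sigma$. For each full report $\bu$, \ref{P1} also gives $\ell\leq\log\mu(\bu)+N\log^+\Sigma-\Sigma$. A lower bound on $\ell$ thus bounds $|\log\mu(\bu)|$ for every full report, and (\ref{eq:tri}) bounds $\eta$ by induction. The table with all entries one has $\ell\geq-2^{|R|}N$, so the bounds at a maximizer are polynomial in $N$.

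Let $Q(\mu')=\sum_\bv(\hat y_\bv\log\mu'_\bv-\mu'_\bv)$, with $\hat y$ computed from $\mu$. Jensen's inequality in the observed strata, and $\log t\leq t-1$ in stratum $R$, give
\[
\ell(\mu')-\ell(\mu)\geq Q(\mu')-Q(\mu).
\]
Equality holds at $\mu'=\mu$, so $\ell$ and $Q$ have the same gradient there. Since $\hat y>0$, $Q$ is strictly concave in $\eta$ and has a unique maximizer, which depends continuously on $\mu$. The algorithm therefore fixes the stationary points and strictly increases $\ell$ elsewhere. Its iterates stay in a compact set, and by continuity all their limit points are fixed. The last claim follows.
\end{proof}

The remaining lemmas use the notation of Parts 3 and 4.

\begin{lemma}\label{lem:pins}
Consider the strata inside $U$, where all proper subsets of $U$ are in $\Delta$. Take boundedly many pins, a frozen family, a score $\Psi$ and a threshold $L'$. Suppose the table size, the counts $\nu_\bu$, $|L'|$, and the numerators and a common denominator of the targets are bounded by a polynomial in $H$. Let $M$ be a large multiple of twice that denominator. Then there are integer data with total $O(H^CM^2)$, and a constant $c$, such that:
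\begin{enumerate}[label=(\roman*)]
\item Every table has $\ell\leq c+\Psi$. If $\ell\geq c+L'-1$, all pins hold up to negligible errors. In that case the frozen $\eta_T$ can be replaced by constants with only negligible changes in $\Psi$, $\log\kappa$ and every $\log\pi(\bu)$.
\item If the frozen $\eta_T$ are constant and the pins hold up to $O(H^CM^{-2})$, the stratum totals can be chosen so that $\ell\approx c+\Psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each frozen stratum, pin the full reports at the uniform law, and include these targets in the common denominator. A pin has weights $\theta_\bu$ and targets $t_\bu$, and both $\theta t$ and $\theta\pi$ are probability vectors. Take the counts $\nu_\bu$, and add $M\theta_\bu t_\bu$ for each pin. Then add blank records until $N_T=M^2$ in every stratum, except that $N_U=\kappa_0M^2$ if the cross ratio has a target $\kappa_0>0$. By (\ref{eq:lik}),
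\[
\ell=c+\Psi-M\sum_{\text{pins}}\mathrm{KL}(\theta t\,\|\,\theta\pi)-\sum_TN_T\,d\big(|\mu_T|/N_T\big),\qquad d(s)=s-1-\log s\geq(\sqrt s-1)^2 .
\]
The subtracted terms are nonnegative and $\Psi\leq0$. If $\ell\geq c+L'-1$, each of them is therefore at most $1+|L'|$. Pinsker's inequality gives $\pi(\bu)\approx t_\bu$. The bound on $d$ gives $|\mu_T|/N_T\approx1$, and hence $\kappa\approx\kappa_0$ when $\kappa$ is pinned. By (\ref{eq:tri}) and induction over the frozen family, each frozen $\eta_T$ is uniformly within a negligible distance of a constant. Replacing it by that constant changes every mean by a negligible relative amount. This proves (i).

In (ii), each divergence is at most $\max_{t_\bu>0}\log(t_\bu/\pi(\bu))=O(H^CM^{-2})$. Use the constants in the $\eta_T$ to set $|\mu_T|=N_T$ for all $T\subsetneq U$, and for $T=U$ if $U\in\Delta$. When $U\notin\Delta$ the pins are understood to include one on $\kappa$, as they do in every use above. Then $|\mu_U|/N_U=\kappa/\kappa_0$, and the corresponding term is $O(H^CM^{-2})$. All subtracted terms are thus negligible.
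\end{proof}

\begin{lemma}\label{lem:round}
Suppose $w_{ie}\geq0$ for $e\in S_i$, and $\sum_iw_{ie}-1$ is small for every element $e$. Put $z_i=\frac13\sum_ew_{ie}$, and let $g$ be either
\[
\sum_i\log(1+z_i)-h\log2\qquad\text{or}\qquad\sum_i\log(2-z_i)-(m-h)\log2 .
\]
If $g\leq1/60$, there is an exact cover $J$ with $\|z-\one_J\|_1\leq16g$ up to a small error.
\end{lemma}
\begin{proof}
Rescale so that $\sum_iw_{ie}=1$ exactly, which changes $z$ and $g$ by small amounts. Then all $w_{ie}$ and $z_i$ lie in $[0,1]$, and $\sum z_i=h$. On $[0,1]$,
\[
\log(1+s)\geq s\log2+s(1-s)/8,
\]
because the difference is concave and vanishes at both ends. Apply this to $z_i$ or to $1-z_i$. With $J=\{i:z_i>1/2\}$, it gives $g\geq\frac18\sum z_i(1-z_i)\geq\frac1{16}\|z-\one_J\|_1$. Also $|w_{ie}-\one_J(i)|\leq3|z_i-\one_J(i)|$. So the number of triples of $J$ containing a given element differs from one by at most $48g<1$, and $J$ is an exact cover.
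\end{proof}

\begin{lemma}\label{lem:core}
Let $\Phi$ and $z$ be as in (\ref{eq:phi}), for positive matrices with rows $1,\dots,m$. Put $c_0=-m(3H\log3+\log(3H)+1)$ and $L_0=c_0+h/2-h\log2$.
\begin{enumerate}[label=(\roman*)]
\item Every $y$ has $\Phi(y)\leq L_0+h/5$.
\item If the column totals of $y$ are within $H^{-2}$ of $t$ and $\Phi(y)\geq L_0-1/80$, there is an exact cover $J$ with $\|z-\one_J\|_1\leq16(L_0-\Phi(y))$ up to a small error.
\item For each exact cover $J$ there is a $y$ with column totals $t$, entries at least $H^{-4}/2$ and row totals in $[H^{-2},7/2]$, for which $\Phi(y)-L_0$ and $\|z-\one_J\|_1$ are small.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $P_{ie}=y_{ie}/y_{i\cdot}$ and $\sigma_i=3HP_{i*}$. For an element $e$, let $d_{ie}=3P_{ie}-1-\log(3P_{ie})$ if $e\in S_i$, and $d_{ie}=3P_{ie}$ otherwise. These numbers are nonnegative, and $\sum_ed_{ie}=-3P_{i*}-\sum_{e\in S_i}\log(3P_{ie})$. This yields the identity
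\begin{equation}\label{eq:identity}
\Phi(y)=c_0-H\sum_{i,e}d_{ie}+\sum_i(1+\log\sigma_i-\sigma_i).
\end{equation}
The last sum is at most zero, so $\Phi\leq c_0\leq L_0+h/5$, which is (i).

Under the hypotheses of (ii), (\ref{eq:identity}) gives $d_{ie}\leq h/H$. Hence $3P_{ie}$ is within a small error of the indicator of $e\in S_i$. Since $y_{ie}=3z_iP_{ie}$ and $\sum z_i\leq h+1$, the column totals show that $\sum_{i:\,e\in S_i}z_i-1$ is small. They also show that $\sum z_i\sigma_i=Hy_{\cdot*}$ is within $1/H$ of $h/2$. The inequality $1+\log\sigma-(1+z)\sigma\leq-\log(1+z)$ now gives
\[
\Phi(y)\leq c_0+\sum_iz_i\sigma_i-\sum_i\log(1+z_i)\leq L_0-\Big(\sum_i\log(1+z_i)-h\log2\Big)+\frac1H .
\]
Lemma \ref{lem:round}, applied with $w_{ie}=z_i$, proves (ii).

For (iii), give each row $i\in J$ the entry 1 on $S_i$ and $1/(2H)$ on $*$. Give each other row the entry $H^{-2}$ on $S_i$ and $H^{-3}$ on $*$. Let all remaining entries be $H^{-4}$. Rescale the columns to have totals $t$, which takes factors $1+O(mH^{-2})$. Then $H\sum d_{ie}$ is small. Up to small errors, $(z_i,\sigma_i)$ equals $(1,1/2)$ for $i\in J$ and $(0,1)$ otherwise. Substituting in (\ref{eq:identity}) gives $\Phi(y)=L_0$ up to a small error.
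\end{proof}

\begin{thebibliography}{99}
\bibitem{duffin} R. J. Duffin, E. L. Peterson and C. Zener. \emph{Geometric Programming: Theory and Application}. Wiley, 1967.
\bibitem{fienberg} S. E. Fienberg, P. Hersh, A. Rinaldo and Y. Zhou. Maximum likelihood estimation in latent class models for contingency table data. arXiv:0709.3535, 2007.
\bibitem{fotakis} D. Fotakis, A. Kalavasis, V. Kontonis and C. Tzamos. Efficient algorithms for learning from coarse labels. arXiv:2108.09805, 2021.
\bibitem{fuchs} C. Fuchs. Maximum likelihood estimation and model selection in contingency tables with missing data. \emph{J. Amer. Statist. Assoc.} 77 (1982), 270--278.
\bibitem{gj} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{vdh2022} P. G. M. van der Heijden, M. Cruyff, P. A. Smith, C. Bycroft, P. Graham and N. Matheson-Dunning. Multiple system estimation using covariates having missing values and measurement error: estimating the size of the M\=aori population in New Zealand. \emph{J. R. Stat. Soc. A} 185 (2022), 156--177.
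\bibitem{vdh2012} P. G. M. van der Heijden, J. Whittaker, M. Cruyff, B. Bakker and R. van der Vliet. People born in the Middle East but residing in the Netherlands: invariant population size estimates and the role of active and passive covariates. \emph{Ann. Appl. Stat.} 6 (2012), 831--852.
\bibitem{hosten} S. Ho\c{s}ten and S. Sullivant. The algebraic complexity of maximum likelihood estimation for bivariate missing data. arXiv:0709.0935, 2007.
\bibitem{lu} Z. Lu. Log-linear model for dual system estimation and computational considerations. arXiv:2605.26607, 2026.
\bibitem{rubin} D. B. Rubin. Characterizing the estimation of parameters in incomplete-data problems. \emph{J. Amer. Statist. Assoc.} 69 (1974), 467--474.
\bibitem{sadinle} M. Sadinle and J. P. Reiter. Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. \emph{Biometrika} 104 (2017), 207--220.
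\bibitem{wu} C. F. J. Wu. On the convergence properties of the EM algorithm. \emph{Ann. Statist.} 11 (1983), 95--103.
\bibitem{zwane} E. N. Zwane and P. G. M. van der Heijden. Analysing capture--recapture data when some variables of heterogeneous catchability are not collected or asked in all registrations. \emph{Stat. Med.} 26 (2007), 1069--1089.
\end{thebibliography}
\end{document}
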